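# OPTIMAL REGRET WITH FREE INFERENCE, WITHOUT STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a bandit algorithm have minimax optimal regret if its data will be analyzed with the textbook i.i.d. confidence interval? The known route to such "free" inference is stability of the arm counts, which is incompatible with $O(\sqrt T)$ regret. We show that the answer is nevertheless yes. For $K$-armed Gaussian bandits with bounded means, we construct a batched algorithm with regret $O(\sqrt{KT})$ under which the uncorrected two-sided Wald interval has at least its nominal coverage. This holds for every arm, mean vector and horizon, with no error term and with ties included. Conversely, the guarantee forces regret of order $\sqrt{KT}$ even when all gaps are of constant size.

If uniform coverage is required only as $T\to\infty$, one algorithm attains both the minimax rate and the Lai–Robbins constant. This second result allows sub-Gaussian rewards and estimated variances.

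## 1 INTRODUCTION

The designer of an adaptive experiment wants to move participants to the best treatment quickly. The analyst would like to report each sample mean, plus or minus 1.96 standard errors, without modeling the design. These aims conflict because the sample sizes depend on the noise in the sample means.

The paper *Stable Batched Bandit* (Anonymous) proposes to resolve the conflict through design alone. It builds two-armed algorithms that are *stable* in the sense of Lai & Wei (1982): each arm count is asymptotically equivalent to a diverging deterministic sequence. The usual intervals are then asymptotically exact, while the regret at a fixed gap is logarithmic.

Later work showed that stability cannot be combined with minimax optimal regret. This has been taken as evidence that classical inference must cost an unbounded factor in regret. We prove that it does not.

### 1.1 RELATED WORK

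#### 1.1.1 BATCHED AND MINIMAX OPTIMAL BANDITS

The minimax regret is of order $\sqrt{KT}$ (Audibert & Bubeck, 2009). It can be attained together with the instance-dependent constant of Lai & Robbins (1985); see Ménard & Garivier (2017). For fixed $K$, order $\log\log T$ batches are needed to reach the minimax rate (Perchet et al., 2016; Gao et al., 2019).

#### 1.1.2 STATISTICAL INFERENCE WITH BANDIT DATA

One approach changes the estimator (Zhang et al., 2020; Hadad et al., 2021). Ma et al. (2026) design both policy and interval, and characterize the trade-off between regret and length.

A second approach keeps the Wald interval and proves stability (Khamaru & Zhang, 2024; Yan & Zhong, 2026). Praharaj & Khamaru (2025) showed that many minimax optimal algorithms are unstable. Chen & Lu (2026) and Halder et al. (2026) proved that this is unavoidable, and the latter describe a polylogarithmic inflation of regret as the price of valid inference. For UCB, Wang et al. (2026) found one-sided errors of order $1/\sqrt{\log T}$ whose leading terms cancel in two-sided tests.

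We borrow several classical ideas. Lemma 1 is an exact form of the integration by parts behind Woodroofe's (1986, 1989) expansions for sequential confidence levels. Our sample sizes are motivated by the exact $\chi^2$ pivot for Brownian motion stopped at a linear boundary (Shuster, 1968). Setting sample sizes from a pilot goes back to Stein (1945), and our final selection resembles median elimination (Even-Dar et al., 2006).

### 1.2 CONTRIBUTIONS

Our construction does not try to make the sample means normal. Its principle is the following.

*The undercoverage caused by exploitation can be cancelled by occasionally abandoning an arm that looks tied for best.*

- Theorem 1 gives minimax optimal regret and finite-sample coverage for all arms, using $O(K\log\log T)$ batches. To our knowledge, no earlier minimax optimal algorithm was known to have this coverage even asymptotically, or even for two arms.
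- Proposition 1 shows that every algorithm with logarithmic regret undercovers by order at least $1/\log T$. Finite-sample coverage requires regret of order $\sqrt{KT}$ at constant gaps.
- Theorem 2 combines the minimax rate, the Lai–Robbins constant and uniform asymptotic coverage.

## 2 PROBLEM SET UP

There are $K\ge2$ arms and $T\ge K$ rounds. Arm $a$ has its own i.i.d. reward sequence, with mean $\mu_a\in[0,1]$ and variance $\sigma_a^2\in[\sigma_0^2,1]$. The centered rewards are 1-sub-Gaussian, and the sequences are independent. The algorithm knows $K$, $T$ and $\sigma_0>0$.

Let $\bar Y_a(n)$ be the mean of the first $n$ rewards of arm $a$, and let $n_{a,T}$ be its final count. With $\Delta_a=\max_b\mu_b-\mu_a$, the regret is $R_T=\sum_a\Delta_a\mathbb E\,n_{a,T}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=z_{1-\alpha/2}$.

**Goal:** We seek small regret together with coverage of $\mu_a$ by
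$$\mathcal C_{a,\alpha}=\Big[\bar Y_a(n_{a,T})\pm z\,\sigma_a/\sqrt{n_{a,T}}\Big].$$
This interval uses every observation of the arm and nothing about the design. We write $\hat{\mathcal C}_{a,\alpha}$ when the sample standard deviation replaces $\sigma_a$.

## 3 MAIN RESULTS

### 3.1 A CRITERION FOR COVERAGE

Define
$$\gamma(v)=\big(\mathbf 1_{\{|v|\le z\}}-(1-\alpha)\big)\phi(v),\qquad \Gamma(v)=\frac1{\phi(v)}\int_{|v|}^\infty\!\int_0^u\gamma(y)\,dy\,du .$$
The inner integral is positive for $u>0$ and equals $(1-\alpha)(1-\Phi(u))$ for $u\ge z$. Hence $\Gamma$ is continuous, positive and bounded.

**Lemma 1** *Let arm $a$ be $\mathcal N(\theta,1)$, fix the other arms, and take any algorithm with $n_{a,T}\ge1$. Put $W=\sqrt{n_{a,T}}(\bar Y_a(n_{a,T})-\theta)$ and $V(\theta)=\mathbb E_\theta[\Gamma(W)/n_{a,T}]$. Then*
$$\mathbb P_\theta(\theta\in\mathcal C_{a,\alpha})=1-\alpha-V''(\theta).$$

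**Proof of Lemma 1** The density of the data is $\phi(W)$ times a factor free of $\theta$. Since $(\Gamma\phi)''=-\gamma$, the second $\theta$-derivative of $\Gamma(W)\phi(W)/n_{a,T}$ is $-\gamma(W)$. Integrate this identity twice in $\theta$ and then over the data. Fubini's theorem applies because $|\gamma|\le\phi$. Coverage is continuous in $\theta$, so the claim follows. ∎

Thus valid coverage is equivalent to concavity of $V$, a weighted mean of the squared standard error.

### 3.2 FINITE-SAMPLE INFERENCE

#### 3.2.1 LOGARITHMIC REGRET FORCES UNDERCOVERAGE

**Proposition 1** *Consider unit-variance Gaussian rewards, $\alpha\le1/2$, and an algorithm that pulls every arm. Let $\bar R$ be its largest regret over instances in which the best arm leads all others by at least $1/4$. If coverage is at least $1-\alpha-u$ for all arms and instances, where $u\geq 0$, then*
$$u\ge cK/\bar R-C\bar R/T,$$
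*with $c,C>0$ depending only on $\alpha$.*

See Section A.5 for the proof. For fixed $K$, it follows that UCB and the stopping-time strategy of Anonymous undercover somewhere by order at least $1/\log T$.

#### 3.2.2 A MINIMAX OPTIMAL STRATEGY WITH VALID INTERVALS

Low regret makes $1/n_{a,T}$ small when arm $a$ is best and larger when it is not. This creates a convex kink in $V$ at a tie. We confine the convexity by making $1/n_{a,T}$ proportional to the estimated gap. We then cancel it with a concave contribution from early abandonment.

**Parameters:** Fix $\epsilon\in(0,1/2]$ and put $\rho=2+z_{1-\epsilon/2}$. Section 4 chooses constants $A\ge1$, $B\ge\rho$, $p\in(0,1)$ and integers $L\ge4$, $N_0$. Set
$$N=\Big\lfloor\frac T{50LK}\Big\rfloor,\quad x=N^{-1/2},\quad r(n)=\frac Nn,\quad w(n)=Bx\,r(n)^{0.55},\quad g(n)=10Bx\,r(n)^{0.6},$$
with $g(\infty)=0$. If $N<N_0$, we sample round robin instead. For $n\le N$ we have $\rho/\sqrt n\le w(n)\le g(n)/10$.

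**Checkpoints:** Each arm independently draws a checkpoint
$$m_a=\begin{cases}\infty&\text{with probability }1-p,\\ 1&\text{with probability }pAx,\\ \lceil N\zeta^2\Theta^2\rceil&\text{otherwise.}\end{cases}$$
Here $\zeta$ is uniform on $[0,1]$, and $\Theta$ is independent with $\mathbb P(\Theta\le u)=u^{1.03}$ on $[0,1]$. The density of $\zeta\Theta$ is at most 35.

The arm's *grid* consists of $m_a$, if finite, and the points
$$n_1=1,\qquad n_{j+1}=\min\{N,\lceil2n_jr(n_j)^{0.04}\rceil\}.$$
It has $O(\log\log N)$ points. Consecutive points $n'<n$ satisfy $r(n)\ge r(n')^{0.96}/3$.

**Bids:** At a grid point $n$, let $M_a(n)$ be the projection of $\bar Y_a(n)$ onto the intersection of the intervals $[M_a(n')\pm w(n')]$ over earlier grid points $n'$. This intersection contains the preceding estimate, so it is nonempty. Put
$$U_a(n)=\begin{cases}M_a(n)+g(n),&n\ne m_a,\\ M_a(n)-\rho/\sqrt n,&n=m_a,\end{cases}\qquad c_a=c_{a,0}=\min_{n\text{ in the grid}}U_a(n).$$
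For *rungs* $s=0,\dots,\bar s=\lceil\log_2K\rceil$, let $K_s=\lceil K2^{-s}\rceil$. For $s\ge1$, let
$$c_{a,s}=\min\Big\{c_{a,s-1},\ \max\big\{\bar Y_a((s+1)N),\ c_a-2^{s/2}x\big\}\Big\}.$$
The arm's *bid* at grid point $n$ is $\min_{n'\le n}U_a(n')$. Its bid after $(s+1)N$ pulls is $c_{a,s}$. Finally, define
$$Q_a(y)=L\sqrt N\,\frac{y_+}{\max\{y,g(m_a)\}^2}.$$

---
**Algorithm 1** Search, abandon and commit

**Search.** Pull each arm once. Then repeat:

1. Select the arm with the largest bid, breaking ties by smallest label.
2. If it has $(s+1)N$ pulls, it *clears rung $s$*. If it is the $K_s$-th arm to do so, end the search. Call its bid $\lambda$, and draw the *winner* uniformly from these $K_s$ arms.
3. Unless the search has ended, advance the arm to its next grid point, or by $N$ pulls if it already has at least $N$.

Arms that cleared rung 0 are *finalists*. The others are *losers*.

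**Abandon.** A loser with $n$ pulls is *abandoned*, and never pulled again, if $n=m_a$ and $|M_a(n)-\lambda|\le\rho/\sqrt n$. Otherwise pull it $n$ more times. Let $Y_a'$ be the mean of these new rewards, projected onto $[M_a(n)\pm w(n)]$.

**Commit.** In one last batch:

- Bring each remaining loser to $\lceil\max\{LNr(n)^{-3/4},\,Q_a(\lambda-Y_a')\}\rceil$ pulls, where $n$ is its count at the end of the search.
- Bring each non-winning finalist with $(s+1)N$ pulls to $\lceil LN2^{3s/4}\rceil$ pulls.
- Give all other rounds to the winner.

---

**Theorem 1** *The constants can be chosen, depending only on $(\epsilon,\sigma_0)$, so that the following hold for all $K\ge2$, all $T\ge K$ and every instance.*

*(a) Algorithm 1 uses at most $CK\log\log(8T)$ batches, and $R_T\le C\sqrt{KT}$, where $C=C(\epsilon,\sigma_0)$.*

*(b) If the rewards are Gaussian, then for every arm $a$ and every $\alpha\in[\epsilon,1/2]$,*
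$$1-\alpha\ \le\ \mathbb P(\mu_a\in\mathcal C_{a,\alpha})\ \le\ 1-\alpha+\epsilon .$$

See Sections 4 and A.1–A.3 for the proof.

**Comparison with lower bounds:** The regret is minimax optimal in both $K$ and $T$. Taking $u=0$ in Proposition 1 shows that its order cannot be improved even at constant gaps. For fixed $K$, the number of batches also has optimal order.

**Estimated variances and general rewards:** The same algorithm has polynomially small undercoverage throughout the model of Section 2.

**Corollary 1** *For every instance, arm and $\alpha\in[\epsilon,1/2]$,*
$$\mathbb P(\mu_a\in\hat{\mathcal C}_{a,\alpha})\ge1-\alpha-C(K/T)^{1/10}.$$

See Section A.4 for the proof.

### 3.3 ASYMPTOTIC INFERENCE WITH BOTH REGRET OPTIMA

Fix $K$ and take $T$ large. Put
$$T_0=\lfloor T/\log T\rfloor,\qquad\eta=(\log\log T)^{-1/2},\qquad\beta(n)=\sqrt{2(1+\eta)\log(T/n)/n}.$$

---
**Algorithm 2** Screening followed by Algorithm 1

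**Stage 1.** Pull each arm once. Until round $T_0$, pull an arm maximizing $\bar Y_a(n)+\beta(n)$, where $n$ is its current count. Call the resulting counts $\tau_a$.

**Stage 2.** Draw $\upsilon$ uniformly from $[2,3]$, and set $n_0=T/(\log T)^\upsilon$. Run Algorithm 1 afresh for the remaining rounds on the arms with $\tau_a\ge n_0$. A sole survivor receives all these rounds.

---

**Theorem 2** *For fixed $K$, Algorithm 2 satisfies $\sup R_T\le C(\epsilon,\sigma_0)\sqrt{KT}$ for all large $T$. At each fixed instance,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{a:\Delta_a>0}\frac2{\Delta_a}.$$
*For every $\alpha\in[\epsilon,1/2]$, the intervals computed from both stages satisfy*
$$\liminf_{T\to\infty}\ \inf\ \min_a\mathbb P(\mu_a\in\hat{\mathcal C}_{a,\alpha})\ge1-\alpha .$$
*The supremum and infimum range over all instances of Section 2.*

The constant $2/\Delta_a$ matches the Lai–Robbins lower bound for unit-variance Gaussians. See Section A.6 for the proof.

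## 4 PROOFS

This section proves Theorem 1(b), deferring some estimates to the Appendix. Round robin has exact Gaussian coverage, so assume $N\ge N_0$. We treat every $z\in[1/2,z_{1-\epsilon/2}]$, with $1-\alpha=2\Phi(z)-1$.

The symbol $\lesssim$ hides constants depending on $(\epsilon,\sigma_0,A,B)$, but never on $p,L,K,T$. Arm subscripts are dropped when clear. For each arm, define
$$S_n=n(\bar Y(n)-\mu),\qquad\Xi=\sup_{n\ge1}\frac{1+S_n^2/n}{\max\{N/n,\,n/N\}^{0.01}}\ge1,\qquad\tilde\mu=\min\{\mu,U(m)\},$$
with $U(\infty)=\infty$.

**Lemma 2** *There are universal constants with $\mathbb P(\Xi>u)\le Ce^{-cu}$. Moreover:*

*(a) $|\bar Y(n)-\mu|\le x\sqrt\Xi\max\{1,r(n)\}^{0.505}$. At grid points, $|M(n)-\mu|\le\max\{|\bar Y(n)-\mu|,x\Xi^7\}$.*

*(b) $M(n)=\bar Y(n)$ whenever $4\Xi\le B^2r(n)^{0.09}$.*

*(c) $U(n)\ge\mu-x\Xi^7$ for $n\ne m$, and $\tilde\mu-x\Xi^7\le c_{a,s}\le\tilde\mu+11Bx\Xi^7$.*

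*(d) With $\kappa_a=(\mu_a-c_{a,\bar s})_+$, for $y\ge2x$,*
$$\mathbb P(\kappa_a>y)\lesssim\frac{px}y+\frac{x^2}{y^2},\qquad\sum_s2^s\,\mathbb P(c_{a,s}\ge\mu_a+y)\lesssim\frac{x^2}{y^2}.$$

The next lemma reduces the search to a problem for one arm.

**Lemma 3** *(a) $\lambda$ is the maximum over $s$ of the $K_s$-th largest of $c_{1,s},\dots,c_{K,s}$. In particular, $\lambda\ge c_{b,\bar s}$ for every $b$.*

*(b) A finalist has $c_a\ge\lambda$. A loser stopped at $n$ has $U_a(n)\le\lambda\le U_a(n')$ for all earlier grid points $n'$.*

*(c) Define $\nu_a$ by the formula in (a) with all $c_{a,s}$ replaced by $-\infty$. Then $\nu_a\le\lambda$, with equality if $a$ is a loser.*

*(d) At most $K_s-1$ arms $b\ne a$ have $c_b>\nu_a+2^{s/2}x$.*

**Proof of Lemma 3** The search ends because $K_{\bar s}=1$. Selected bids are nonincreasing, and every bid above $\lambda$ is selected before the end. This gives (a) and the claim about finalists.

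A selected arm is selected again unless its bid drops. A loser's last bid is therefore $U_a(n)$, which proves (b). A loser is not among the arms that end the search, which gives (c). Part (d) follows from $c_{b,s}\ge c_b-2^{s/2}x$. ∎

### 4.1 PROOF OF THEOREM 1(b)

Fix an arm $a$. Let $\mathcal G$ be generated by the entire reward sequences and checkpoints of the other arms. Then $\nu=\nu_a$ is $\mathcal G$-measurable. Put
$$\delta=\mu_a-\nu,\qquad D=|\delta|/x,\qquad h(D)=(1+D)^{-1.03}.$$
Write
$$\mathbb P(\mu_a\in\mathcal C_{a,\alpha}\mid\mathcal G)-(1-\alpha)=I_1+I_2,$$
where $I_1$ and $I_2$ are the conditional expectations of $\mathbf 1_{\{\mu_a\in\mathcal C_{a,\alpha}\}}-(1-\alpha)$ over abandonment and its complement, respectively.

**Lemma 4** *There are $A$, $B$ and $c_1\in(0,1]$, depending only on $(\epsilon,\sigma_0)$, such that $I_1\ge c_1p\,(h(D)+x)$ whenever $|\delta|\le2$ and $Ax\le1/2$.*

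**Lemma 5** *We have $|I_2|\lesssim1/L$ always, and $|I_2|\lesssim h(D)/L$ when $|\delta|\le2$.*

**Proof of Lemma 4** In this proof, $c$ and $C$ do not depend on $A$ or $B$.

Abandonment implies $|M(m)-\nu|\le\rho/\sqrt m$, by Lemma 3(c). Conversely, suppose this inequality is strict. Then $U(m)<\nu$, while every earlier grid point satisfies $U(n')\ge M(m)+9w(n')>\nu$. So the arm is a loser stopped at $m$, and it is abandoned.

First replace $M(m)$ by $\bar Y(m)$. Then $I_1$ becomes $\mathbb E[f(\delta\sqrt m);\,m<\infty\mid\mathcal G]$, where, for standard normal $Z$,
$$f(y)=\mathbb E\Big[\big(\mathbf 1_{\{|Z|\le z\}}-(1-\alpha)\big)\mathbf 1_{\{|\sigma Z+y|\le\rho\}}\Big].$$
The function $f$ is even, and $|f'(y)|\le Ce^{-y^2/4}$. Since $\rho\ge z+2$,
$$f(y)=(1-\alpha)\,\mathbb P(|\sigma Z+y|>\rho)\ge c\qquad\text{for }|y|\le2.\tag1$$

Although $f$ takes negative values, its primitive $F(y)=\int_0^yf$ is nonnegative for $y\ge0$. Indeed, $2F(y)$ is the covariance of $\mathbf 1_{\{|Z|\le z\}}$ with the length of
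$$[-y,y]\cap[-\rho-\sigma Z,\ \rho-\sigma Z],$$
and both are nonincreasing functions of $|Z|$. Averaging over the uniform variable $\zeta$ now gives
$$\mathbb Ef(D\zeta\Theta)=\mathbb E\frac{F(D\Theta)}{D\Theta}\ge c\,\mathbb P(D\Theta\le1)\ge c\,h(D),\tag2$$
where the ratio is read as $f(0)$ if $D=0$.

Rounding the checkpoint increases its square root by at most 1. Since $\sqrt N\zeta\Theta$ has density at most $35x$, rounding changes (2) by at most
$$Cx\int_0^\infty|\delta|e^{-\delta^2u^2/4}\,du\le Cx.$$
By (1), the atom at $m=1$ contributes at least $cpAx$. For $A$ large, the total is therefore at least $cp\,(h(D)+x)/2$.

It remains to restore $M(m)$. Up to a null event, this matters only if $M(m)\ne\bar Y(m)$ and one of the two lies within $\rho/\sqrt m$ of $\nu$. Lemma 2(b) then gives $\Xi\ge B^2/4$ and $r(m)\le\Xi^{12}$. Lemma 2(a) in turn gives $D\le(1+\rho)\Xi^7$. As $\Xi$ is independent of $m$ and $\mathcal G$, this event has conditional probability at most $CpB^{-2}h(D)$. Take $B$ large. ∎

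**Completing the proof:** If $\delta>2$, then $\kappa_b>1$ for every $b\ne a$. If $\delta<-2$, then for some $s$ at least $K_s$ arms have $c_{b,s}>\mu_b+1$. Lemma 2(d) and Markov's inequality give
$$\mathbb P(|\delta|>2)\le C_2(px+x^2).$$

Choose $p=\min\{\epsilon/2,\,c_1/(8C_2)\}$. Next choose $L$ so large that the bounds of Lemma 5 are at most $p$ and $c_1p\,h(D)$, respectively. Finally choose $N_0$ so that $x\le p$, $Ax\le1/2$ and $2C_2px\le1/2$.

Since $|I_1|\le p$, we always have $|I_1+I_2|\le2p\le\epsilon$. This proves the upper bound. On $\{|\delta|\le2\}$ we have $I_1+I_2\ge c_1px$. Hence
$$\mathbb E(I_1+I_2)\ge\tfrac12c_1px-2p\cdot2C_2px\ge0.\qquad∎$$

## 5 DISCUSSION

Minimax optimal regret excludes stability, but it is compatible with the usual confidence interval for every arm.

The guarantee concerns marginal, two-sided coverage for $\alpha\in[\epsilon,1/2]$. We do not claim a central limit theorem, one-sided validity, or coverage conditional on the counts. The constants are large, so Algorithm 1 establishes what is possible and is not tuned for use. The best constants, intervals for differences of means, and unknown horizons remain to be studied.

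## REFERENCES

Anonymous. Stable batched bandit: Optimal regret with free inference. Manuscript under double-blind review.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

V. Hadad, D. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 118, 2021.

B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.

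T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 1982.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44, 2016.

S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750, 2025.

J. Shuster. On the inverse Gaussian distribution function. *JASA*, 63, 1968.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, 16, 1945.

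L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

M. Woodroofe. Very weak expansions for sequential confidence levels. *Ann. Statist.*, 14, 1986.

M. Woodroofe. Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.*, 17, 1989.

S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

K. Zhang, L. Janson, and S. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

## A PROOFS

We use the sub-Gaussian maximal inequality $\mathbb P(\max_{i\le n}|S_i|\ge u)\le2e^{-u^2/(2n)}$. The checkpoint law also gives
$$\mathbb P(m\le u)\lesssim px\sqrt u,\qquad\mathbb P(r(m)\ge y)\lesssim y^{-1/2},\qquad\mathbb Ee^{-my^2}\lesssim px/y.\tag3$$

### A.1 PROOF OF LEMMA 2

Apply the maximal inequality on each range $n/N\in[2^i,2^{i+1})$. Summing the bounds $2\exp(-cu2^{0.01|i|})$ gives the tail of $\Xi$.

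The first bound in (a) follows from the definition of $\Xi$. It implies
$$|\bar Y(n)-\mu|-w(n)\le x\Xi^7\qquad(n\le N),\tag4$$
because the left side is positive only if $r(n)\le\Xi^{12}$. The projection satisfies
$$M(n)\le\max\Big\{\bar Y(n),\ \max_{n'<n}\big(M(n')-w(n')\big)\Big\}$$
and the symmetric lower bound. Induction using (4) finishes (a).

Under the condition in (b), $|\bar Y(n')-\mu|\le w(n')/2$ for all $n'\le n$. By induction, none of the projections up to $n$ changes the sample mean.

For (c), the lower bounds follow from (a) and (4). The upper bound follows from $c_{a,s}\le\min\{U(m),U(N)\}$.

For (d), parts (a) and (c) give
$$\kappa_a\le x\Xi^7+\big(|\bar Y(m)-\mu|+\rho/\sqrt m\big)\mathbf 1_{\{m<\infty\}}.$$
Given $m$, the bracket exceeds $y/2$ with probability $\lesssim e^{-my^2/16}$. Now use (3). Finally, for $s\ge1$, the definition of $c_{a,s}$ and part (c) give
$$\mathbb P(c_{a,s}\ge\mu+y)\lesssim e^{-(s+1)y^2/(2x^2)}+(y/x+2^{s/2})^{-6}.$$
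The same bound holds for $s=0$ by (c). Multiply by $2^s$ and sum, using $y\ge2x$. ∎

### A.2 PROOF OF THEOREM 1(a)

If $N<N_0$, then $R_T\le T\le\sqrt{50LN_0KT}$. Assume $N\ge N_0$.

**Feasibility and batches:** A loser stopped at $n\ne m$ has $\lambda-Y'\ge0.9g(n)\ge x$. A loser stopped at $m$ has $g(m)\ge x$. Thus every loser receives at most $LN$ pulls.

Fewer than $K2^{-(s-1)}$ arms advance beyond rung $s-1$. The non-winners therefore use at most
$$LNK\Big(1+4\sum_{s\ge1}2^{-s/4}\Big)\le T/2$$
rounds. Before the last batch, each arm has at most $(\bar s+1)N\le T/4$ pulls. Since $L\ge4$, the last batch at least doubles the count of every arm that is not abandoned.

There are $O(K\log\log N)$ grid advances and at most $2K$ rung advances. This gives the batch bound.

**Lemma 6** *Suppose a loser $b$ stops at $n$ and $\lambda-c_b\ge xy$, where $1\le y\le2\sqrt N$. Then, deterministically,*
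$$r(n)\gtrsim y^{1.6},\qquad|n_{b,T}-Q_b(\lambda-c_b)|\lesssim LNy^{-13/12}.$$

**Proof of Lemma 6** Put $d=\lambda-c_b$. Later estimates lie within $w(n)$ of $M(n)$, so Lemma 3(b) gives
$$M(n)-2w(n)\le c_b\le M(n)+11w(n).\tag5$$
If $n$ has a predecessor $n'$, then $d\le U(n')-c_b\le2g(n')\lesssim x\,r(n)^{0.625}$. If $n=1$, then $r(n)=N\ge y^2/4$. This proves the first claim, and hence $LNr(n)^{-3/4}\lesssim LNy^{-1.2}$.

Let $d_*=\max\{d,g(m)\}$. We have $d_*\gtrsim g(n)$. This is clear if $n=m$; otherwise it follows from $d\ge\max\{x,\,g(n)-11w(n)\}$. Consequently $w(n)\lesssim x(d_*/x)^{11/12}$, and
$$L\sqrt N\,w(n)/d_*^2\lesssim LNy^{-13/12}.\tag6$$

If $b$ is abandoned, then $d\le3w(n)$, so (6) bounds $Q_b(d)$. Also $n_{b,T}=n\le Nr(n)^{-3/4}$. This settles that case.

Otherwise put $\hat d=\lambda-Y_b'$. By (5), $|\hat d-d|\le12w(n)$ and $\hat d\ge d-3w(n)$. Either $n=m$ or $\lambda-M(n)\ge10w(n)$, and in both cases $\max\{\hat d,g(m)\}\ge d_*/2$. Since $|Q_b'(v)|\le L\sqrt N\max\{v,g(m)\}^{-2}$, the bound (6) controls $|Q_b(\hat d)-Q_b(d)|$. The maximum and rounding in the commit step add at most $LNr(n)^{-3/4}+1$. ∎

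**Regret bound:** Arms with $\Delta_b\le8x$ cost at most $8Tx$. Consider any other arm on the event $\lambda\ge\mu_b+\Delta_b/2$.

If it is a loser with $c_b\le\mu_b+\Delta_b/4$, Lemma 6 gives $n_{b,T}\lesssim LNx/\Delta_b$. Any other loser has at most $LN$ pulls. A finalist with $(s+1)N$ pulls has $c_{b,(s-1)_+}\ge\lambda$. Winning at rung $s$ requires $c_{b,s}\ge\lambda$, and then has conditional probability at most $2^s/K$.

By Lemma 2(d), the expected count on this event is therefore
$$\lesssim\frac TK\Big(\frac x{\Delta_b}+\sum_s2^s\,\mathbb P(c_{b,s}\ge\mu_b+\Delta_b/4)\Big)\lesssim\frac{Tx}{K\Delta_b}.$$
These events cost $O(Tx)$ in total.

Order the arms so that $\mu_1\ge\mu_2\ge\cdots$. The remaining pulls go to arms with $\Delta_b<2(\mu_1-\lambda)$. By Lemma 3(a), $\mu_1-\lambda\le\min\{\kappa_1,\Delta_2+\kappa_2\}$, and such a suboptimal arm exists only if $\kappa_1>\Delta_2/2$. Their cost is at most
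$$2T\big(\Delta_2\,\mathbb P(\kappa_1>\Delta_2/2)+\mathbb E\min\{\kappa_1,\kappa_2\}\big)\lesssim Tx,$$
because $\kappa_1$ and $\kappa_2$ are independent with tails $O(x/y)$. Finally, $Tx\lesssim\sqrt{LKT}$. ∎

### A.3 PROOF OF LEMMA 5

Condition on $\mathcal G$ throughout. Let $\mathcal F_j$ contain the algorithm's randomization and the first $j$ rewards of arm $a$. The arm's count $k$ before the last batch is a bounded stopping time. Both abandonment and $n_{a,T}$ are $\mathcal F_k$-measurable.

For real $v\ge2j$, $v>0$, and an independent standard normal $Z$, put
$$\psi_j(v)=\mathbb P\big(|S_j+\sigma\sqrt{v-j}\,Z|\le z\sigma\sqrt v\ \big|\ S_j\big)-(1-\alpha).$$
For fixed $v$, this is a martingale in $j$ starting at zero. We have $I_2=\mathbb EX$, where $X=\psi_k(n_{a,T})$ off abandonment and $X=0$ on it.

As a function of $(S_j^2/(\sigma^2v),\,j/v)\in[0,\infty)\times[0,1/2]$, $\psi$ has bounded first and second derivatives. Write $H_j=S_j^2-\sigma^2j$. Taylor's theorem gives $|\psi_j(v)|\lesssim(j+S_j^2)/v$ and
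$$\psi_j(v)=-\frac{z\phi(z)H_j}{\sigma^2v}+O\Big(\frac{(j+S_j^2)^2}{v^2}\Big),\qquad|\psi_j(v)-\psi_j(v')|\lesssim(j+S_j^2)\Big|\frac1v-\frac1{v'}\Big|.\tag7$$

Put $\omega=(k+S_k^2)/n_{a,T}$. Off abandonment, the commit step ensures
$$|X|\lesssim\omega\lesssim\frac\Xi L\cdot\begin{cases}r(n)^{-0.24}&\text{for a loser stopped at }n,\\ 2^{-0.7s}&\text{for a finalist with }k=(s+1)N.\end{cases}\tag8$$
This proves the first claim, and the second for bounded $D$.

Assume now that $D$ exceeds a large constant and that $|\delta|\le2$, so $D\le2\sqrt N$. Let $\mathcal E=\{\Xi\le D^{0.01}\}$. Every variable compared with $X$ below is $O(\Xi^2/L)$. Thus $\mathcal E^c$ contributes $O(D^{-2}/L)$ to each expectation.

**CASE 1: $\delta<0$.** On $\mathcal E$, Lemma 2(c) gives $c_a\le\nu-xD/2$. The arm is a loser and $\lambda=\nu$. By Lemma 6, its stopping point $n$ is at most $n_D=\lfloor C_3ND^{-1.6}\rfloor$, for a constant $C_3\ge4$.

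Let $n^\circ$ be the smaller of $n_D$ and the arm's count at the end of the search. Define, on the whole probability space,
$$\xi=\frac{S_{2n^\circ}-S_{n^\circ}}{n^\circ},\qquad J=\frac xL(xD-\xi)H_{2n^\circ}.$$
Optional stopping gives $\mathbb EH_{2n^\circ}=\mathbb ES_{n^\circ}=0$. Also $\mathbb E[\xi H_{2n^\circ}\mid\mathcal F_{n^\circ}]=2\sigma^2S_{n^\circ}$. Since $r(n^\circ)\gtrsim D^{1.6}$, we obtain
$$\mathbb EJ=0,\qquad|J|\lesssim\Xi^2D^{-0.58}/L.\tag9$$

On $\mathcal E\cap\{m>n_D\}$, Lemma 2 gives $M(n)=\bar Y(n)$ and $|\xi|+|\bar Y(n)-\mu|\le w(n)$. Hence $Y'=\mu+\xi$. The inequality $U(n)\le\nu$ gives $w(n)\le xD/9$, so
$$\lambda-Y'=xD-\xi\in[xD/2,\,2xD].$$
Moreover $g(m)\lesssim xD^{0.96}$ and $r(n)^{-3/4}\lesssim D^{-1.2}$. It follows that
$$n_{a,T}=\Big\lceil\frac{L\sqrt N}{xD-\xi}\Big\rceil,\qquad\omega\lesssim D^{-0.57}/L.$$
Rounding changes $H_k/n_{a,T}$ by $O(\omega^2)$. So (7) gives
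$$X=-z\phi(z)J/\sigma^2+O(D^{-1.14}/L)$$
on this event.

The event $\mathcal E\cap\{m\le n_D\}$ has probability $O(D^{-0.8})$ by (3). On it, (8) and (9) give $|X|+|J|\lesssim D^{-0.37}/L$. Since $\mathbb EJ=0$, we conclude that $|I_2|\lesssim D^{-1.14}/L$.

**CASE 2: $\delta>0$.** Let $\mathcal H=\{\tilde\mu\ge\nu+xD^{0.96}\}$. On $\mathcal E\cap\{m<\infty\}$, Lemma 2(a) gives
$$|U(m)-\mu|\lesssim xD^{0.07}r(m)^{0.505}.\tag{10}$$

*The event $\mathcal E\setminus\mathcal H$.* Here $U(m)\le\mu-xD/2$. So (10) gives $r(m)\gtrsim D^{1.8}$, and then $M(m)=\bar Y(m)$.

If $U(m)<\nu$, the arm is a loser stopped at $m$, by Lemma 2(c). By (3) and (8), this possibility contributes $O(D^{-0.9}D^{-0.42}/L)$.

Otherwise, $\bar Y(m)-\rho/\sqrt m$ lies in $[\nu,\nu+xD^{0.96}]$. Given $m$, its density there is
$$\lesssim\sqrt m\,e^{-m\delta^2/16}\lesssim\delta^{-1}e^{-m\delta^2/32}.$$
By (3), the probability is $\lesssim xD^{0.96}\cdot x/\delta^2=D^{-1.04}$. By (8), the contribution is $O(D^{-1.03}/L)$.

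*The event $\mathcal E\cap\mathcal H$.* Put $y=D^{0.96}/2$. Lemmas 2(c) and 3 show that $\lambda\ge c_{a,\bar s}\ge\nu+xy$. Thus $a$ is a finalist, and
$$|\lambda-\tilde\mu|\lesssim xD^{0.07}.\tag{11}$$

Suppose first that $y\le4\sqrt K$. Let $s\le\bar s$ be largest with $2^{s/2}<y$, so that $2^{-s}\lesssim y^{-2}$. Let $s^*$ be the rung that ends the search. Since $\lambda>\nu$, arm $a$ is one of the $K_{s^*}$ arms that cleared it. The others have $c_b\ge\nu+xy$, so Lemma 3(d) gives $K_{s^*}\le K_s$. Therefore
$$2^{-s^*}\le2^{-s}+1/K\lesssim y^{-2},$$
and (8) gives $|X|\lesssim D^{-1.33}/L$.

Suppose next that $y>4\sqrt K$. Lemma 3(d) at rung $\bar s$ gives $c_b\le\nu+xy/2$ for all $b\ne a$. These arms are losers, and $a$ is the winner. For $\ell\ge\nu+xy$, define the $\mathcal G$-measurable function
$$\Lambda(\ell)=T-\sum_{b\ne a}Q_b(\ell-c_b)\in[T/2,T].$$
Its Lipschitz constant is $O(T/(xy^2))$. Lemma 6 and (11) give $|n_{a,T}-\Lambda(\tilde\mu)|\lesssim TD^{-1.04}$. By (7) and (8),
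$$|X-\psi_k(\Lambda(\tilde\mu))|\lesssim D^{-1.03}/L\qquad\text{on }\mathcal E\cap\mathcal H.\tag{12}$$

Let $j=m$ if $m<\infty$, and $j=0$ otherwise. Both $\mathcal H$ and $\tilde\mu$ are $\mathcal F_j$-measurable, and $k\ge j$ on $\mathcal E\cap\mathcal H$. Optional stopping and $\mathbb E\psi_j(\Lambda(\mu))=0$ yield
$$\mathbb E\big[\mathbf 1_{\mathcal H}\,\psi_{k\vee j}(\Lambda(\tilde\mu))\big]=\mathbb E\big[\mathbf 1_{\mathcal H}\,\psi_j(\Lambda(\tilde\mu))-\psi_j(\Lambda(\mu))\big].\tag{13}$$
The integrand on the right vanishes if $m=\infty$. Otherwise, on $\mathcal E$,
$$(j+S_j^2)/T\lesssim D^{0.01}r(m)^{-0.99}/L.$$
On $\mathcal E\cap\mathcal H$, (7) and (10) bound the integrand by $O(D^{0.08}y^{-2}/L)$. On $\mathcal E\setminus\mathcal H$, the bound $r(m)\gtrsim D^{1.8}$ makes it $O(D^{-1.77}/L)$. Hence (13) is $O(D^{-1.77}/L)$.

Together with (12), these estimates give $|I_2|\lesssim D^{-1.03}/L$. ∎

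### A.4 PROOF OF COROLLARY 1

We may assume that $N$ is large. Lemmas 2, 3 and 6 did not use normality. The Berry–Esseen theorem bounds the Kolmogorov distance between $S_n/(\sigma\sqrt n)$ and $\mathcal N(0,1)$ by $C(\sigma_0)n^{-1/2}$. Normality entered the coverage proof in five places:

1. *The identity $I_2=\mathbb EX$.* An arm that is not abandoned receives at least $N^{1/4}$ pulls in the last batch. The error is $O(N^{-1/8})$.
2. *The function $f$ and the boundary event in Lemma 4.* The error is $O(\mathbb Em^{-1/2})=O(x\log N)$.
3. *The identity $\mathbb EJ=0$.* Now $\mathbb EJ=-(x/L)\mathbb ES_1^3=O(x)$.
4. *The density bound in Case 2.* The probability gains a term $O(x\log N)$, and $|X|\le1$.
5. *The martingale property in (13).* For $v\ge T/2$ and $j\le T/4$, $\psi_j(v)$ is within $O(T^{-1/2})$ of the martingale $\mathbb P(|S_{\lceil v\rceil}|\le z\sigma\sqrt v\mid\mathcal F_j)-(1-\alpha)$.

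Thus, with the true variance, coverage is at least $2\Phi(z)-1-CN^{-1/8}$ for every $z\in[1/2,z_{1-\epsilon/2}]$.

By (3), $\mathbb P(n_{a,T}<N^{1/4})\lesssim N^{-3/8}$. By Bernstein's inequality and a union bound, all sample variances based on at least $N^{1/4}$ rewards lie within $N^{-1/10}$ of $\sigma^2$, except with probability $O(1/N)$. Apply the preceding coverage bound at $z(1-CN^{-1/10})$, which exceeds $1/2$ for large $N$. ∎

### A.5 PROOF OF PROPOSITION 1

At the instance $(1/2,0,\dots,0)$, some arm $a\ge2$ has $1\le\mathbb En_{a,T}\le4\bar R/K$. In particular $\bar R\ge K/4$, so we may assume $u\le1/4$. Vary this arm's mean $\theta$ over $[0,1]$.

At $\theta=0$, the event $\{|W|\le z,\ n_{a,T}\le32\bar R/K\}$ has probability at least $1/8$. Hence $V(0)\ge cK/\bar R$.

At $\theta=3/4$, we have $\mathbb E(T-n_{a,T})\le4\bar R$. Markov's inequality gives $V(3/4)\le C(2+8\bar R)/T\le C'\bar R/T$.

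Lemma 1 gives $V''\le u$. Since $V(1)\ge0$,
$$V(3/4)\ge V(0)/4-3u/32 .$$
Rearranging proves the claim. ∎

### A.6 PROOF OF THEOREM 2

Let $\beta_-$ be $\beta$ with $\eta/2$ in place of $\eta$. We first show that, for each arm,
$$\mathbb P\big(\exists n\le T_0:\ |\bar Y(n)-\mu|\ge\beta_-(n)+y\big)\le C/(Ty^2).\tag{14}$$
Put $q=1+\eta/4$. On $q^j\le n<q^{j+1}$, the maximal inequality gives the bound
$$2(q^{j+1}/T)^{1+\eta/5}e^{-q^jy^2/4}.$$
The sum over $q^j\le T_0$ is at most $C(2T_0/T)^{\eta/5}/(\eta Ty^2)$. The factor $(2T_0/T)^{\eta/5}/\eta$ is bounded, proving (14).

**Regret of Stage 1:** Take $0<y<\Delta_a/2$. Separate the event that a best arm's index ever falls $y$ below its mean. By (14),
$$\mathbb E\tau_a\le1+\#\{n\le T_0:\beta(n)\ge\Delta_a-2y\}+C/y^2 .$$
At a fixed instance, letting $T\to\infty$ and then $y\to0$ gives $\limsup\mathbb E\tau_a/\log T\le2/\Delta_a^2$.

For the worst case, take $y=\Delta_a/4$ when $\Delta_a\ge T_0^{-1/2}$. Each arm then costs $O(\sqrt{T_0}+T_0\beta(T_0))=o(\sqrt T)$.

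**Regret of Stage 2:** At a fixed instance, $\beta(n_0-1)\to0$. By (14), a suboptimal arm survives with probability $O(1/T)$. Stage 2 therefore costs $O(1)$.

For the worst case, let $b$ be the most pulled arm of Stage 1. It survives. Just before its last pull, its count was some $n'\ge\bar n:=T_0/(2K)$. If a best arm $*$ is dropped, its count $n$ at that moment was below $n_0$.

Uniformly over $n\le T/\log^2T$, we have $\beta(\bar n)=o(\eta)\beta(n)$. Comparing the two indices thus gives
$$\bar Y_*(n)+\beta_-(n)\le\bar Y_b(n')-\beta_-(n').$$
By (14), all survivors have gap at least $y$ with probability at most $CK/(Ty^2)$. The best survivor therefore has expected gap $O(\sqrt{K/T})$. Theorem 1(a) completes the regret bound.

**Coverage:** Take any sequence of instances and any arm $a$. Dyadic peeling shows that, with probability tending to one, $|\bar Y_b(n)-\mu_b|\le\sqrt\eta\,\beta(n)$ for all $b$ and $n\le T_0$. On this event, compare indices at the last pull of the most pulled arm and at the last pull of $a$. This gives
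$$(1-o(1))\beta(\tau_a)\le\Delta_a+2\beta(\bar n),\qquad\Delta_a\le(1+o(1))\beta(\tau_a).\tag{15}$$
The first inequality forces $\tau_a\to\infty$, which is used in the second.

Let $n^*\in(0,T]$ solve $\beta(n^*)=\Delta_a$. Since $\sqrt n\,\beta(n)$ decreases, (15) gives $\tau_a\le(1+o(1))n^*$. It also gives $\tau_a\ge(1-o(1))n^*$ whenever $\tau_a\le T/\log^2T$. The event $n_0/2\le n^*\le2n_0$ has probability $O(1/\log\log T)$. Condition on $n_0$ outside this event.

If $n^*<n_0/2$, the arm is dropped with probability tending to one, and $\tau_a/n^*\to1$ in probability. Kolmogorov's maximal inequality and the Berry–Esseen theorem show that its Wald statistic is asymptotically standard normal.

If $n^*>2n_0$, the arm survives with probability tending to one. Put $u=T/\tau_a\ge\log T$, and let $n''$ be its Stage 2 count. We claim that
$$T/n''=O_P(u^{0.9}).\tag{16}$$
For a sole survivor, a finalist, or a loser stopped at its checkpoint, $T/n''=O_P(1)$, using (3) in the last case. For any other loser, stopped at $n$, Lemmas 2 and 3 give
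$$g(n)\le\lambda-M(n)\le\Delta_a+O_P(x)\,r(n)^{0.505}.$$
Here $x\asymp T^{-1/2}$, and $\Delta_a=O(x\sqrt{u\log u})$ by (15). Hence $r(n)=O_P(u^{0.9})$, proving (16).

Thus $\tau_a/n''=O_P(u^{-0.1})$. The centered Stage 1 sum is $O(\sqrt{\tau_a\log u})=o_P(\sqrt{n''})$. So the pooled Wald statistic equals $(1-o_P(1))W''+o_P(1)$, where $W''$ is the Stage 2 statistic. Apply the known-variance bound of Section A.4, conditionally on Stage 1, at critical values increasing to $z$.

In both cases the count diverges in probability, so the sample variance is consistent. The sequence of instances was arbitrary, which proves the uniform statement. ∎
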